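\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\C}{{\mathscr{C}}}
\newcommand{\D}{{\mathscr{D}}}
\newcommand{\M}{{\mathscr{M}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\Sym}{{\mathcal{S}}}
\newcommand{\bF}{{\mathbf{F}}}
\newcommand{\bH}{{\mathbf{H}}}
\newcommand{\bM}{{\mathbf{M}}}
\newcommand{\bQ}{{\mathbf{Q}}}
\newcommand{\bg}{{\boldsymbol{g}}}
\newcommand{\GS}{\geqslant}
\newcommand{\LS}{\leqslant}
\newcommand{\ID}{{\mathrm{id}}}
\newcommand{\MON}{{\mathrm{MON}}}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}

\title[Polar Cone by Least Squares]
  {The Polar Cone of the Monotone Maps by Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Cavalletti and Westdickenberg that
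represents the polar cone of the monotone maps by positive semidefinite stress
measures. It uses only weak* compactness and the minimization of a finite sum
of squares.
\end{abstract}

\maketitle
\tableofcontents


\section{Introduction}
\label{S:I}

Consider a pressureless gas on the real line whose particles stick together
when they collide. Since particles never overtake one another, their positions
at time $t$ form a monotone map $X(t,\cdot)\in\mathscr{L}^2(0,1)$. Natile and
Savar\'e \cite{NatileSavare} proved that this map is the metric projection of
the free motion $\bar X+t\bar V$ onto the cone of monotone maps, where $\bar X$
and $\bar V$ are the initial positions and velocities. The effect of the
collisions is thus described by an element of the polar cone, and they showed
that such elements are derivatives of nonnegative functions.

In several dimensions, let $\varrho$ be a Borel probability measure on $\R^d$
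with finite second moments. A vector field
$\bg\in\mathscr{L}^2(\R^d,\varrho)$ belongs to the {\em polar cone} of the
monotone maps if
\begin{equation}
\label{E:POLAR}
  \int_{\R^d} \bg(x)\cdot u(x) \,\varrho(dx) \LS 0
  \quad\text{for all monotone $u\in\mathscr{L}^2(\R^d,\varrho)$.}
\end{equation}
Cavalletti and Westdickenberg \cite{CW} proved that in this case $\bg\varrho$
is the divergence of a finite measure with values in the positive semidefinite
symmetric matrices. With the compressible Euler equations in mind, they also
allowed for an additional matrix-valued term, and they bounded the mass of the
representing measure. The purpose of this note is to give a simpler proof of
their full result, which is Theorem~\ref{T:STRESS} below. For related results
on the cone of convex functions, see \cite{Lions, CarlierLachandRobert}.

We know of two earlier proofs, and both obtain the measure by extending a
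functional. The one in \cite{CW}, which builds on an argument from \cite{BGS},
first identifies the kernel of the symmetric gradient, in order to define a
functional on deformation tensors. It then applies Riedl's theorem \cite{Riedl}
on positive extensions and represents the extension on a compactification of
$\R^d$. Ciosmak \cite[Theorem~4.5]{Ciosmak} treats the case without the
additional term. He uses the Hahn-Banach theorem to establish a duality formula
for the optimal transport of vector measures, and he recovers positivity from
the equality cases in the matrix H\"older inequality. For finitely many point
forces, Bouchitt\'e, Mattei, Milton, and Seppecher \cite{BMMS} construct a
positive semidefinite stress by means of Farkas' lemma.

Here we start instead from the compact set of all measures that already have
the required sign and mass bound, and we solve the divergence equation in this
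set by least squares. Comparing the minimizer with a single Dirac mass shows
that the residual vanishes. No functional is extended, and there is no need for
rigid motions, a compactification, transport duality, or the matrix H\"older
inequality. Two ingredients are known. Proposition~\ref{P:LS}, which we prove
in a few lines, is a special case of a theorem of Fan \cite{Fan}. The device of
producing monotone maps by subtracting a vector field from a multiple of the
identity appears in \cite{BMMS, BB, Ciosmak}.


\section{The Main Result}
\label{S:TMR}

Our notation follows \cite{CW}. Let $\Sym^d$ be the space of real symmetric
$d\times d$ matrices, with inner product $\langle A,B\rangle:=\tr(AB)$, and let
$\Sym^d_+$ be the cone of positive semidefinite ones. The deformation tensor of
$u\in\C^1(\R^d;\R^d)$ is $e(u):=(Du+Du^{\mathrm{T}})/2$, so that
$$
  \langle e(u)(x),\xi\otimes\xi\rangle = \xi\cdot(Du(x)\xi)
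  \quad\text{for all $x,\xi\in\R^d$.}
$$
We write $u\in\C^1_*(\R^d;\R^d)$ if in addition $Du(x)$ converges to some
matrix as $|x|\to\infty$. The cone $\MON(\R^d)$ consists of those
$u\in\C^1_*(\R^d;\R^d)$ that are monotone:
$$
  (u(y)-u(z))\cdot(y-z) \GS 0
  \quad\text{for all $y,z\in\R^d$.}
$$

The letters $\D$, $\C_0$, and $\M$ stand for smooth functions with compact
support, continuous functions vanishing at infinity, and finite Borel measures,
respectively. We will quote only one fact from functional analysis:
$\M(\R^d;\Sym^d)$ is the dual space of $\C_0(\R^d;\Sym^d)$, and its bounded
weak* closed subsets are weak* compact. These are the theorems of Riesz and
Banach-Alaoglu; see \cite[Theorems~7.17 and~5.18]{Folland}.

The following is Theorem~2.1 of \cite{CW}.

\begin{theorem}[Stress Tensor]
\label{T:STRESS}
Let $\bF\in\M(\R^d;\R^d)$ satisfy $\int_{\R^d}|x|\,|\bF|(dx)<\infty$, and let
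$\bH\in\M(\R^d;\Sym^d_+)$. Suppose that
\begin{equation}
\label{E:INEQ}
  G(u) := -\int_{\R^d} u(x)\cdot\bF(dx)
    -\int_{\R^d} \langle e(u)(x),\bH(dx)\rangle \GS 0
\end{equation}
whenever $u\in\MON(\R^d)$. Then some $\bM\in\M(\R^d;\Sym^d_+)$ satisfies
\begin{align}
  G(u) &= \int_{\R^d} \langle e(u)(x),\bM(dx)\rangle
  \quad\text{for all $u\in\D(\R^d;\R^d)$,}
\label{E:REPR}\\
  \int_{\R^d} \tr(\bM(dx))
    &\LS -\int_{\R^d} x\cdot\bF(dx)-\int_{\R^d} \tr(\bH(dx)).
\label{E:CONTROL}
\end{align}
\end{theorem}

A map with bounded derivative grows at most linearly, so the formula in
\eqref{E:INEQ} defines a linear functional $G$ on all of $\C^1_*(\R^d;\R^d)$.
The right-hand side of \eqref{E:CONTROL} is $G(\ID)$.

If $\bg$ satisfies \eqref{E:POLAR}, then $\bF:=\bg\varrho$ has finite mass and
finite first moment by the Cauchy-Schwarz inequality, and \eqref{E:INEQ} holds
with $\bH:=0$. In this case \eqref{E:REPR} says that
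$\bg\varrho=\nabla\cdot\bM$ in the sense of distributions.


\subsection{Least Squares}
\label{SS:LS}

We will use the following criterion for solving a system of affine equations in
a compact convex set. It is contained in Fan's theorem on systems of convex
inequalities \cite{Fan}. We prove it directly, by the nearest point argument
that is classically used to separate convex sets in $\R^n$.

\begin{proposition}
\label{P:LS}
Let $K$ be a nonempty compact convex subset of a real topological vector space,
and let $V$ be a vector space of continuous affine functions from $K$ to $\R$.
If for every $f\in V$ there is a $q\in K$ with $f(q)\LS0$, then the functions
in $V$ have a common zero in $K$.
\end{proposition}

\begin{proof}
The zero sets are closed and $K$ is compact, so it suffices to find a common
zero of finitely many $f_1,\ldots,f_n\in V$. Let $p$ minimize
$\sum_{i=1}^n f_i^2$ over $K$. The function $f:=\sum_{i=1}^n f_i(p)f_i$ belongs
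to $V$, so $f(q)\LS0$ for some $q\in K$. Since the segment from $p$ to $q$ lies
in $K$ and the $f_i$ are affine, minimality gives
\begin{align*}
  0 &\LS \frac12\,\frac{d}{dt}\bigg|_{t=0+}
      \sum_{i=1}^n f_i\big((1-t)p+tq\big)^2
\\
    &= \sum_{i=1}^n f_i(p)\big(f_i(q)-f_i(p)\big)
     = f(q)-\sum_{i=1}^n f_i(p)^2.
\end{align*}
As $f(q)\LS0$, this forces $f_1(p)=\cdots=f_n(p)=0$.
\end{proof}


\subsection{Proof of Theorem~\ref{T:STRESS}}
\label{SS:POT}

The identity is monotone, so $m:=G(\ID)\GS0$. Let
\begin{gather*}
  K := \Big\{ \bM\in\M(\R^d;\Sym^d_+) \colon
    \int_{\R^d}\tr(\bM(dx)) \LS m \Big\},
\\
  f_u(\bM) := G(u)-\int_{\R^d}\langle e(u)(x),\bM(dx)\rangle
  \quad\text{for $u\in\D(\R^d;\R^d)$.}
\end{gather*}
The theorem asserts precisely that the functions $f_u$ have a common zero in
$K$. They are affine and weak* continuous, and they form a vector space because
$f_u$ depends linearly on $u$. We check the remaining hypotheses of
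Proposition~\ref{P:LS}.
\medskip

{\bf Step~1.} The set $K$ is convex and contains $0$. It is bounded in total
variation, since the entries of a matrix in $\Sym^d_+$ are bounded in absolute
value by its trace. It is weak* closed in $\M(\R^d;\Sym^d)$, since it is
defined by the inequalities
$$
  \int_{\R^d}\varphi(x)\,\langle\xi\otimes\xi,\bM(dx)\rangle \GS 0,
  \qquad
  \int_{\R^d}\varphi(x)\,\tr(\bM(dx)) \LS m
$$
for all $\xi\in\R^d$ and $\varphi\in\C_0(\R^d)$ with $0\LS\varphi\LS1$. Hence
$K$ is weak* compact.
\medskip

{\bf Step~2.} Given $u\in\D(\R^d;\R^d)$, we must find $\bQ\in K$ with
$f_u(\bQ)\LS0$. The function $(x,\xi)\mapsto\xi\cdot(Du(x)\xi)$ is continuous
and compactly supported on $\R^d\times\{|\xi|=1\}$, so it attains its maximum
$\lambda$ at some point $(x_0,\xi_0)$. For all $z,h\in\R^d$ we have
$$
  h\cdot\big(u(z+h)-u(z)\big)
    = \int_0^1 h\cdot\big(Du(z+th)h\big)\,dt \LS \lambda|h|^2,
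$$
which means that $\lambda\,\ID-u$ is monotone. Its derivative is constant
outside a compact set, so $\lambda\,\ID-u\in\MON(\R^d)$. The Dirac mass
$\bQ:=m\,(\xi_0\otimes\xi_0)\,\delta_{x_0}$ belongs to $K$, and \eqref{E:INEQ}
yields
$$
  f_u(\bQ) = G(u)-\lambda m = -G(\lambda\,\ID-u) \LS 0.
$$

Proposition~\ref{P:LS} now provides $\bM\in K$ with $f_u(\bM)=0$ for all
$u\in\D(\R^d;\R^d)$. This measure satisfies \eqref{E:REPR} and
\eqref{E:CONTROL}. \qed


\end{document}
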